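# Knowing When to Stop Switching: *Phase transitions of the switch distribution when the models are wrong*

Claude

*Autonomous unpublished manuscript*

**Abstract**

The switch distribution resolves the AIC-BIC dilemma for cumulative risk: it predicts at the optimal rate, and it identifies the true model. We ask what it identifies when no model is exactly true. Given a finite list of regular models, BIC and Bayes factors then still settle on the smallest of the best-fitting models. We show that the switch distribution instead has three phases. In the first it is consistent, like BIC, with a penalty determined by a Lyapunov exponent. In the second its posterior has a random limit law and it overfits with positive probability, like AIC. In the third it forgets the data, and its posterior on the best-fitting models converges to the prior.

We determine both phase boundaries. For nested Gaussian models, the third phase begins when the true variance is twice the assumed one, provided some model underfits. The second begins at a variance ratio that tends to $\sqrt2$ for one alternative with many extra parameters, and to $1$ for many alternatives with one extra parameter each. Finally, we modify the prior so that consistency holds in all three regimes, without losing the cumulative risk guarantees or increasing the running time.

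## 1 Introduction

A model selection method is called *consistent* if it eventually settles on the smallest model containing the true distribution. Since models are rarely exactly true, much of the value of this property lies in its stability. For BIC and Bayes factors it is stable. If several regular models contain the best available approximation to the truth, these methods settle on the smallest of them, however poor the approximation is [Nishii, 1988, Sin and White, 1996].

The *switch distribution* of Van Erven et al. [2012] replaces the Bayesian prior on models by a prior on sequences of models, so that the model used for prediction can change with the sample size. They prove that it attains optimal cumulative risk rates and that it is consistent. Their risk bounds allow for misspecification, but their consistency theorem does not. Neither does the later analysis of Van der Pas and Grünwald [2018]. In this paper we ask whether the consistency of the switch distribution is stable too.

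It is not, and we describe what takes its place. Our first main result, Theorem 1, shows that a single badly fitting model in the list can erase all evidence about the well-fitting ones. For the recommended prior this happens when a Bhattacharyya-type coefficient exceeds one. Our second main result, Theorem 3, covers the case that this coefficient is less than one. The posterior is then governed by a number $\Lambda$, which we call the *switching exponent*: the method behaves like BIC if $\Lambda<0$ and like AIC if $\Lambda>0$. Theorem 5 gives the exact asymptotics of $\Lambda$ for two models that differ by many parameters, and Theorem 8 provides a remedy.

### 1.1 Main Application: Overdispersed Data

Consider three nested linear models for the mean of a normal vector with identity covariance. The first is too small to contain the true mean, the second contains it, and the third has $d$ superfluous parameters. Suppose the only other error is that the true covariance is $\sigma^2I$. The Bayesian posterior of the second model tends to one for every $\sigma^2$. For the switch distribution with the recommended prior, and $d$ large enough, there is a critical value $\sigma_c^2\in(1,2)$ with the following property.

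| True variance | Posterior of the second model |
|---|---|
| $\sigma^2<\sigma_c^2$ | tends to $1$ |
| $\sigma_c^2<\sigma^2<2$ | has a nondegenerate limit law, with mass arbitrarily close to $0$ |
| $\sigma^2>2$ | tends to $1/2$, as does the posterior of the third model |

Moreover, $\sigma_c^2\to\sqrt2$ as $d\to\infty$. The last row is caused by the first model, although the posterior of that model tends to zero, and it does not matter how badly that model fits.

### 1.2 Main Idea: Profitable Detours

We first explain informally where the constants $2$ and $\sqrt2$ come from. The prior that lets the switch distribution move to a better model also lets it take a *detour*: it can switch to a worse model during a lucky streak, and then switch back. Near sample size $n$ the two switches cost about $2\log n$.

Let $\ell$ be the log-likelihood ratio, on one outcome, of an underfitting model against the best model, and let $\alpha>0$ solve $Ee^{\alpha\ell}=1$. A streak worth $2\log n$ starts at a given outcome with probability about $n^{-2\alpha}$. Profitable detours therefore die out if $\alpha>1/2$ and become frequent if $\alpha<1/2$. If the best model is true then $\alpha=1$, but in Section 1.1 we have $\alpha=1/\sigma^2$. Each detour ends with a fresh draw from the prior on models, so frequent detours leave no time for evidence to accumulate.

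For an overfitting model the same thing happens on a logarithmic time scale. As a function of $\log n$, its log Bayes factor has drift about $-d/2$ and local variance about $\sigma^4d$. The corresponding exponent is $\alpha=1/\sigma^4$, which equals $1/2$ at $\sigma^2=\sqrt2$.

### 1.3 Overview

Section 2 recalls the switch distribution and states our conditions. Section 3 treats the phase in which the data are forgotten, and Section 4 the other two phases. In Section 5 we locate the boundary between those two, and in Section 6 we restore consistency. Section 7 relates the results to the literature and lists what remains open. All proofs are in the Appendix.

## 2 The Switch Distribution under Misspecification

### 2.1 Preliminaries

Let $X_1,X_2,\ldots$ be i.i.d., and write $X^n=X_1,\ldots,X_n$. Let $\{p_k\mid k\in\mathcal A\}$ be a finite set of prediction strategies, one for each model, whose predictive densities at the observed outcomes are almost surely positive and finite. The index $0\in\mathcal A$ denotes the model that ought to be selected. Logarithms are natural. We write

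$$e_t(k)=\frac{p_k(X_t\mid X^{t-1})}{p_0(X_t\mid X^{t-1})},\qquad L_n(k)=\sum_{t=1}^n\log e_t(k).$$

### 2.2 Structure of the Prior

We study the basic switch distribution $p_{\rm sw}$ of Van Erven et al. [2012], with the geometric prior on the number of switches that their efficient algorithm requires. It is specified by a number $\gamma\in(0,1)$, a positive mass function $\kappa$ on $\mathcal A$, and a positive mass function $\tau$ on $\{2,3,\ldots\}$. Let $h_t=\tau(t)/\sum_{i\ge t}\tau(i)$ be the hazard of $\tau$, and put $h_1=1$.

The prior generates a sequence of models as follows. Until the final switch has occurred, a switch takes place at time $t$ with probability $h_t$. At each switch a model is drawn from $\kappa$, and the switch is declared final with probability $1-\gamma$. Every outcome is predicted by the current model, and $p_{\rm sw}$ is the resulting mixture.

Let $\pi_n(k)$ be the posterior probability, given $X^n$, that model $k$ is used for outcome $n+1$. The selected model is $\delta_{\rm sw}=\arg\max_k\pi_n(k)$. We say that the switch distribution is *consistent* if $\pi_n(0)\to1$ in probability. Most of our results use the following condition.

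**Condition 1.** For some $a>0$, $h_t=a/t+O(t^{-2})$.

The *recommended prior* of Van Erven et al. has $\gamma=1/2$, uniform $\kappa$ and $\tau(t)=1/(t(t-1))$. It satisfies Condition 1 with $h_t=1/t$.

### 2.3 Adequate and Inadequate Models

We split $\mathcal A$ into a set $\mathcal G\ni0$ of *adequate* models, which contain the best approximation to the truth, and a possibly empty set $\mathcal B$ of *inadequate* models. All we need to know about them is the following.

**Condition 2.**

(a) There are vectors $\xi_t=\xi(X_t)\in\mathbb R^q$ with mean zero, identity covariance and finite third moments, with partial sums $S_n$, such that for every $k\in\mathcal G\setminus\{0\}$, almost surely,

$$L_n(k)=\frac{S_n^\top A_kS_n}{2n}-\frac{d_k}2\log n+c_k+O(n^{-\varepsilon}).$$

Here $A_k$ is a symmetric matrix, and $d_k>0$, $c_k$ and $\varepsilon>0$ are constants. We put $A_0=0$ and $d_0=c_0=0$.

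(b) For every $k\in\mathcal B$, almost surely $\log e_t(k)=\ell_k(X_t)+o(1)$, where $-\infty<E\ell_k<0$ and $Ee^{\ell_k}<\infty$.

Condition 2 implies that $L_n(k)\to-\infty$ for all $k\ne0$. Thus *Bayes factors are consistent in every situation considered in this paper.* We define

$$\rho=\max_{k\in\mathcal B}Ee^{\ell_k/2},\qquad\text{with }\rho=0\text{ if }\mathcal B=\emptyset .$$

If the best approximation is the truth itself, then $Ee^{\ell_k/2}$ is a Bhattacharyya coefficient, so $\rho<1$.

**Example 1.** Let model $k$ be $\{\mathcal N(\theta,I)\mid\theta\in\Theta_k\}$, where $\Theta_k\subseteq\mathbb R^q$ is a linear subspace with orthogonal projection $P_k$. Let $p_k$ be the Bayesian strategy with prior $\mathcal N(0,P_k)$, and let the data be $\mathcal N(\theta^*,\sigma^2I)$. Up to a term that does not depend on $k$,

$$\log p_k(X^n)=\frac{|P_k\sum_{t\le n}X_t|^2}{2(n+1)}-\frac{\dim\Theta_k}2\log(n+1).$$

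The adequate models are those with $\theta^*\in\Theta_k$. Suppose $\Theta_0$ is the unique one of least dimension. Then Condition 2 holds with $A_k=\sigma^2(P_k-P_0)$ and $d_k=\dim\Theta_k-\dim\Theta_0$. For $k\in\mathcal B$,

$$Ee^{\eta\ell_k}=\exp\big(\tfrac12|\theta^*-P_k\theta^*|^2\,\eta(\eta\sigma^2-1)\big).\tag{1}$$

So if $\mathcal B\neq\emptyset$, then $\rho-1$ has the sign of $\sigma^2-2$.

**Example 2.** More generally, let the $\Theta_k$ be affine subfamilies of a regular minimal exponential family $\exp(\theta^\top T(x)-\Psi(\theta))$, with smooth positive prior densities. Suppose $T(X)$ has mean $z^*$, nonsingular covariance $\Sigma$ and finite third moments. Let $F_k(z)=\max_{\theta\in\Theta_k}(\theta^\top z-\Psi(\theta))$. Suppose the models with the largest $F_k(z^*)$ all have the same maximiser $\theta^*$, and that $\Theta_0$ is the unique smallest of them.

By Laplace's method, $\log p_k(X^n)$ equals $nF_k(\bar T_n)-\frac12\dim\Theta_k\log n$, plus a smooth function of the sample mean $\bar T_n$, plus $O(1/n)$. A Taylor expansion at $z^*$ then gives (a), with

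$$A_k=\Sigma^{1/2}\nabla^2(F_k-F_0)(z^*)\,\Sigma^{1/2}.$$

The increment of $nF_k(\bar T_n)$ lies between the log-likelihoods of $X_n$ at two successive maximum likelihood estimates. Since $|T(X_n)|=o(n^{1/3})$ almost surely, this gives (b), provided that $Ee^{\ell_k}<\infty$.

If $\Theta_0\subset\Theta_k$ and $\Sigma=\sigma^2\nabla^2\Psi(\theta^*)$, as with overdispersed counts, then $A_k$ is $\sigma^2$ times an orthogonal projection of rank $d_k$.

## 3 The Forgetful Phase

The risk bounds of Van Erven et al. require that $-\log\tau(t)=O(\log t)$. Our first result applies to every such $\tau$. Since $h_t\ge\tau(t)$, there is always a constant $c$ as in the theorem, and under Condition 1 we can take $c=1$.

**Theorem 1 (Forgetting).** *Assume Condition 2. Let $-\log\tau(t)=O(\log t)$, and let $c\ge1$ be such that $h_t\ge t^{-c+o(1)}$. If $Ee^{\ell_j/(2c)}>1$ for some $j\in\mathcal B$, then*

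$$\frac{\pi_n(k)}{\pi_n(0)}\to\frac{\kappa_k}{\kappa_0}\quad\text{in probability, for all }k\in\mathcal G.$$

*In particular this holds under Condition 1 if $\rho>1$, and in that case $\pi_n(k)\to\kappa_k/\kappa(\mathcal G)$ in probability for all $k\in\mathcal G$.*

In this phase the choice among the adequate models is left to the prior. If $\kappa$ favours an overfitting model over model $0$, however slightly, the probability of selecting model $0$ tends to zero. By (1), this happens in Example 1 whenever some model underfits and $\sigma^2>2c$. So no permitted choice of $\tau$ removes the phase.

## 4 The BIC and AIC Phases

### 4.1 The Switching Exponent

When $\rho<1$, the relevant time variable is $r=\log n$. Let $W$ be a standard Brownian motion in $\mathbb R^q$. Then $Z_r=e^{-r/2}W(e^r)$, $r\in\mathbb R$, is a stationary Ornstein-Uhlenbeck process. Put $Q_r(k)=\frac12Z_r^\top A_kZ_r$, and consider the linear equation in $\mathbb R^{\mathcal G}$

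$$\frac{dy_r}{dr}=M_ry_r,\qquad M_r(k,j)=a\gamma\kappa_k\,e^{Q_r(j)-Q_r(k)}-\Big(a+\frac{d_k}2\Big)\mathbf 1\{k=j\}.\tag{2}$$

**Proposition 2.** *There are a constant $\Lambda\in\mathbb R$ and a positive solution $(y_r)_{r\in\mathbb R}$ of (2) with the following properties, almost surely.*

1. *The direction of $y_r$ is a fixed measurable function of $(Z_{r+s})_{s\le0}$.*
2. *For all $k\in\mathcal G$, $\log y_r(k)=\Lambda r+o(|r|)$ as $r\to\pm\infty$.*
3. *If $y'$ is a solution started from a nonzero nonnegative vector, then the ratios $y'_r(k)/y_r(k)$ have a common limit in $(0,\infty)$ as $r\to\infty$.*

We call $\Lambda$ the *switching exponent*. It depends on the true distribution only through $\mathcal G$ and the matrices $A_k$.

### 4.2 Limit of the Posterior

**Theorem 3 (BIC and AIC Phases).** *Assume Conditions 1 and 2, and let $\rho<1$. Then $\pi_n(\mathcal B)\to0$ in probability, and for all $k\in\mathcal G$, almost surely,*

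$$\frac{\pi_n(k)}{\pi_n(0)}=n^{-\beta_k+o(1)},\qquad\beta_k=\min\Big\{\frac{d_k}2,\ \max\{-\Lambda,0\}\Big\}.\tag{3}$$

1. *If $\Lambda<0$, the switch distribution is consistent.*
2. *If $\Lambda>0$, then $\pi_n$ converges in distribution to a random probability vector $\Pi$ on $\mathcal G$ with positive entries. If $A_k$ has a positive eigenvalue, then $\Pi(k)/\Pi(0)$ has unbounded support, and hence $\liminf_nP(\delta_{\rm sw}\ne0)>0$.*

#### 4.2.1 Remarks

1. For Bayes factors, (3) holds with $\beta_k=d_k/2$. So the switch distribution applies the BIC penalty, but caps it at $-\Lambda\log n$. At the phase boundary the cap reaches zero. Beyond it the posterior odds stay tight, as Akaike weights do [cf. Shibata, 1976].
2. The proof also shows that $\log\big(p_{\rm sw}(X^n)/p_0(X^n)\big)/\log n\to\max\{\Lambda,0\}$ in probability. The AIC phase is thus exactly the case in which the switch distribution outpredicts the best model by a positive multiple of $\log n$.

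## 5 Locating the Transition

We first consider adequate models that all contain model $0$, with data that are overdispersed by a factor $\sigma^2$.

**Proposition 4.** *Let $\mathcal G\ne\{0\}$, and let each $A_k$ be $\sigma^2$ times a fixed orthogonal projection of rank $d_k$. Then there is a $\sigma_c^2\in(1,\infty)$ such that $\Lambda<0$ for $\sigma^2<\sigma_c^2$ and $\Lambda>0$ for $\sigma^2>\sigma_c^2$. At $\sigma^2=1$,*

$$-a(1-\gamma\kappa_0)\le\Lambda\le-a\big(1-\gamma\kappa(\mathcal G)\big).$$

So the transition occurs even when testing whether a single normal mean is zero. For two correctly specified nested models and the recommended prior, the penalty in (3) lies between $\frac12\log n$ and $\frac34\log n$, however many parameters separate the models.

When that number of parameters is large, $\Lambda$ can be evaluated. The next result does not require the models to be nested.

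**Theorem 5 (Switching Exponent in High Dimension).** *Let $\mathcal G=\{0,1\}$, fix $a,\gamma,\kappa_0,\kappa_1$, and put $\nu=a\gamma\sqrt{\kappa_0\kappa_1}$. Let $d=d_1\to\infty$, in such a way that $A=A_1$ has bounded operator norm and*

$$\alpha=\frac d{\operatorname{tr}A^2}$$

*stays in a compact subset of $(0,1)$. Then*

$$\Lambda=-a(1-\gamma\kappa_0)+(1+o(1))\,\nu\,\frac{\Gamma(1-\alpha)}{\Gamma(\alpha)}\Big(\frac{\operatorname{tr}A^2}{2\nu}\Big)^{1-2\alpha}.$$

To first order, the boundary is therefore $\operatorname{tr}A^2=2d$, whatever the constants in the prior. In the setting of Proposition 4 we have $\alpha=\sigma^{-4}$. Substituting $\sigma^2=\sqrt2(1+s/\log d)$ gives $\Lambda\to\nu e^{2s}-a(1-\gamma\kappa_0)$, which yields the following.

**Corollary 6.** *In Proposition 4 with $\mathcal G=\{0,1\}$, as $d\to\infty$,*

$$\sigma_c^2=\sqrt2\,\Big(1+\frac{s^*+o(1)}{\log d}\Big),\qquad s^*=\frac12\log\frac{1-\gamma\kappa_0}{\gamma\sqrt{\kappa_0\kappa_1}}.$$

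*For two models and the recommended prior, $s^*=\frac12\log3$.*

**Example 3.** The AIC phase can occur with no misspecification at all. In Example 1, let $\sigma^2=1$ and $\theta^*=0$, and compare two orthogonal subspaces of dimensions $q_0<q_1$. Both models are true, and Bayes factors choose the smaller one. Here $\alpha=(q_1-q_0)/(q_1+q_0)$. For a fixed ratio $q_1/q_0$ and large $q_0$, the switch distribution is therefore consistent if $q_1>3q_0$ and inconsistent if $q_1<3q_0$. This is compatible with the consistency theorem of Van Erven et al., which allows an exceptional set of parameters of prior measure zero.

Corollary 6 might suggest that mild overdispersion is always harmless. But there is no margin that works for all lists of models. Consider $N$ alternatives, each of which adds a different coordinate to model $0$.

**Proposition 7.** *Let $\mathcal A=\mathcal G=\{0,\ldots,N\}$ with $\kappa$ uniform. For $k\ge1$ let $d_k=1$, and let $A_k$ be $\sigma^2$ times the projection on the $k$-th coordinate. Then for every fixed $a$, $\gamma$ and $\sigma^2>1$, we have $\Lambda\to\infty$ as $N\to\infty$. Hence $\sigma_c^2\to1$.*

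## 6 Restoring Consistency

Both inconsistent phases arise from detours, and every detour contains a switch that is not final. We therefore make only those switches more expensive. In the *settling prior*, a switch at time $t$ is declared final with probability $1-\gamma_t$, where

$$\gamma_t=\tfrac12\,t^{-\log\log(t+2)}.$$

Nothing else changes. The posterior can still be computed in time $O(|\mathcal A|n)$, by recursion (4) below.

**Theorem 8 (Consistency of the Settling Prior).**

1. *Under Conditions 1 and 2, the switch distribution with the settling prior is consistent, whatever the $A_k$ and $\ell_k$. For all $k\in\mathcal G$, almost surely,*
$$\pi_n(k)/\pi_n(0)=n^{-\min\{a,\,d_k/2\}+o(1)}.$$
2. *Consider a switching sequence with $m$ segments whose non-final switches all occur by time $n$. Its negative log probability under the settling prior exceeds that under the original prior by at most $O(m\log n\log\log n)$. Consequently, the two cumulative risk theorems of Van Erven et al., for the slow and the fast switch distribution, remain true when $\gamma$ is replaced by $\gamma_t$.*

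A polynomially decreasing $\gamma_t$ would not be enough. The proof of Theorem 1 uses $\gamma$ only through polynomial lower bounds, so it would still apply with a larger $c$.

## 7 Discussion

### 7.1 Earlier Approaches

The closest work is that of Van der Pas and Grünwald [2018]. For two correctly specified nested exponential families, and a very heavy-tailed prior on the switching time, they show that the switch criterion has risk of order $(\log\log n)/n$. This partly confirms a suggestion of Lauritzen and of Cavanaugh, in the discussion of Van Erven et al. [2012], that switching resembles the Hannan-Quinn criterion. Theorem 3 concerns polynomial tails such as those of the recommended prior. For these the penalty is of order $\log n$, and it can vanish under misspecification.

The quadratic forms in Condition 2 are classical [Vuong, 1989]. Ordinary Bayesian posteriors can also fail to concentrate on the right model, for example when models fit equally well and have equal dimension [Yang and Zhu, 2018], or when there are infinitely many wrong models [Grünwald and Van Ommen, 2017]. The latter authors trace the failure to *hypercompression*, where a mixture outpredicts its best component. Remark 2 is an instance of this, in a setting where Bayes factors work. The inequality $\rho<1$ is a strict form of the central condition of Van Erven et al. [2015] at learning rate $1/2$.

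The lucky streaks behind Theorem 1 are those of Erdős and Rényi [1970], and spurious segments under a wrong noise model are familiar in change-point detection [Fearnhead and Rigaill, 2019]. The exponent $2\alpha$ was discovered for products of i.i.d. $2\times2$ matrices by Derrida and Hilhorst [1983], and proved by Genovese et al. [2017]. For noise with constant drift and variance, the corresponding Lyapunov exponent is a ratio of Bessel functions [McCoy and Wu, 1968, Comets et al., 2019]. Our proof of Theorem 5 takes the solution of the Poisson equation for that model and uses it as a test function for (2). Time-dependent switching probabilities are studied, for the purpose of regret bounds, by Koolen and De Rooij [2013].

### 7.2 Future Work

**The Boundaries** We have not settled consistency at $\rho=1$ or $\Lambda=0$, and we have no closed form for $\sigma_c^2$ in low dimension.

**Larger Settings** Our results on the posterior, including the first part of Theorem 8, concern i.i.d. data, finitely many models and the basic switch distribution. The slow and fast versions add frozen strategies to the list. A frozen Bayesian prediction may lie outside all the models and may permanently outperform them, so their posteriors need a separate analysis.

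## A Proofs for the Three Phases

Throughout, $C$ denotes a finite constant that may change from line to line. In almost sure bounds it may be random.

### A.1 Weights

Consider the joint density under $p_{\rm sw}$ of $X^n$ and the event that model $k$ is used at time $n$, divided by $p_0(X^n)$. Split it as $u_n(k)+f_n(k)$, where $f_n(k)$ is the part on which the final switch has occurred by time $n$. Put $u_0=f_0=0$, $J_1=1$, and $J_t=h_tu_{t-1}(\mathcal A)$ for $t\ge2$. Then

$$\begin{aligned}u_t(k)&=e_t(k)\big[(1-h_t)u_{t-1}(k)+\gamma\kappa_kJ_t\big],\\ f_t(k)&=e_t(k)\big[f_{t-1}(k)+(1-\gamma)\kappa_kJ_t\big].\end{aligned}\tag{4}$$

The posterior $\pi_n(k)$ is proportional to

$$w_n(k)=(1-h_{n+1})u_n(k)+f_n(k)+\kappa_kJ_{n+1},$$

and $w_n(\mathcal A)=p_{\rm sw}(X^n)/p_0(X^n)$. With $H(t,n)=\prod_{i=t+1}^n(1-h_i)$, iterating (4) gives

$$u_n(k)=\kappa_k\sum_{t\le n}\gamma J_tH(t,n)\,e^{L_n(k)-L_{t-1}(k)},\tag{5}$$

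$$w_n(k)=\kappa_k\sum_{t\le n+1}J_t\big(1-\gamma+\gamma H(t,n+1)\big)\,e^{L_n(k)-L_{t-1}(k)}.\tag{6}$$

Under Condition 1, $H(t,n)\asymp(t/n)^a$ for $1\le t\le n$.

**Lemma 9.** *Assume Conditions 1 and 2.*

1. *Almost surely, $u_n(k)/u_n(0)=n^{o(1)}$ for all $k\in\mathcal G$.*
2. *Let $\varepsilon\in(0,1)$, and let $\eta\in(0,1]$ satisfy $Ee^{\eta\ell_k}<1$ for all $k\in\mathcal B$. Then there are random variables $\Xi_n\geq0$ with $E\Xi_n^\eta=O(n^{-\eta(1-\varepsilon)})$ such that, almost surely, $u_n(\mathcal B)+f_n(\mathcal B)\le C\,\Xi_nu_n(0)$ for all $n$.*
3. *$\pi_n(\mathcal B)\to0$ in probability.*

*Proof.* Let $k\in\mathcal G$. By the law of the iterated logarithm, $\max_{t\le n}(L_n(k)-L_t(k))=O(\log\log n)$. So (5) gives $u_n(k)\le n^{o(1)}u_n(0)$.

For the reverse bound, let $m=\lfloor n/2\rfloor$ and $J=\sum_{m<t\le n}J_t$. For these $t$ we have $J_t\ge h_tH(m,n)u_m(0)$, so $u_m(0)\le CJ$. Hence $u_n(0)\le u_m(0)+J\le CJ$. The terms $t>m$ in (5) give $u_n(k)\ge n^{-o(1)}J$, which proves part 1.

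For part 2, choose $\varepsilon'>0$ such that $\rho_1=\max_{k\in\mathcal B}Ee^{\eta(\ell_k+\varepsilon')}<1$. Classify the model sequences that are in $\mathcal B$ at time $n$ by the time $t$ at which they last entered $\mathcal B$. The weight that switches at time $t\ge2$ from a model in $\mathcal G$ is $h_tu_{t-1}(\mathcal G)$. By part 1 and $u_n(0)\ge H(t-1,n)u_{t-1}(0)$, this is at most

$$Ct^{-1+\varepsilon}(n/t)^au_n(0).$$

The same bound holds for the initial weight $J_1=1$. Given a switch at $t$, the prior probability of using the models $k_t,\ldots,k_n$ is at most the product of $h_i$ over those $i>t$ with $k_i\ne k_{i-1}$. Also, $\log e_i(k)\le\ell_k(X_i)+\varepsilon'$ for all $k\in\mathcal B$ and all but finitely many $i$. The claimed inequality therefore holds with

$$\Xi_n=\sum_{t\le n}t^{-1+\varepsilon}(n/t)^aB(t,n),\qquad B(t,n)=\sum_{k_t,\ldots,k_n\in\mathcal B}\ \prod_{i=t}^ne^{\ell_{k_i}(X_i)+\varepsilon'}\prod_{i>t:\,k_i\ne k_{i-1}}h_i.$$

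The map $x\mapsto x^\eta$ is subadditive and $h_i\to0$. So for some $\rho_2<1$,

$$EB(t,n)^\eta\le|\mathcal B|\,\rho_1^{\,n-t+1}\prod_{i=t+1}^n(1+|\mathcal B|h_i^\eta)\le C\rho_2^{\,n-t}.$$

Using subadditivity again, together with $n/t\le n-t+1$, we obtain the bound on $E\Xi_n^\eta$.

For part 3, note that every small enough $\eta$ qualifies in part 2, because $E\ell_k<0$. Now use parts 1 and 2 in

$$w_n(\mathcal B)\le u_n(\mathcal B)+f_n(\mathcal B)+h_{n+1}u_n(\mathcal G),\qquad w_n(0)\ge(1-h_{n+1})u_n(0).\qquad\square$$

### A.2 Proof of Theorem 1

Choose $\varepsilon>0$ such that $\ell=\ell_j-\varepsilon$ still satisfies $Ee^{\ell/(2c)}>1$. The function $\eta\mapsto Ee^{\eta\ell}$ is convex and finite on $[0,1]$, with negative slope at $0$. So there is an $\alpha\in(0,1/(2c))$ with $Ee^{\alpha\ell}=1$, and $\bar\ell=E[\ell e^{\alpha\ell}]$ lies in $(0,\infty)$. Choose $\zeta>0$ such that $\lambda=1-\alpha(2c+3\zeta)>0$.

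Fix $\delta\in(0,1)$. Let $m=\lfloor(1-\delta)n\rfloor$ and $b=\lceil(2c+2\zeta)(\log n)/\bar\ell\rceil$. Cut $\lfloor(n-m)/(b+1)\rfloor$ disjoint blocks of length $b+1$ out of $(m,n]$. Call a block *lucky* if the sum of $\ell$ over its first $b$ outcomes lies between $(2c+\zeta)\log n$ and $(2c+3\zeta)\log n$.

Under the law tilted by $e^{\alpha\ell}$, a block is lucky with probability tending to one, by the law of large numbers. Undoing the tilt, its true probability is at least $\frac12n^{\lambda-1}$ for large $n$. The blocks are independent, so the number $N$ of lucky blocks exceeds $n^{\lambda/2}$ with probability tending to one.

In a lucky block, consider making a non-final switch to model $j$ at the first outcome, and a non-final switch back to model $0$ at the last. Compared with staying in model $0$ without switching, this multiplies the weight by at least

$$\gamma^2\kappa_j\kappa_0\,n^{-2c-o(1)}\,n^{2c+\zeta}\ge1,$$

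almost surely for large $n$. The detour can be taken in any subset of the lucky blocks, so $u_n(0)\ge2^NH(m,n)u_m(0)$. Together with (5), this gives

$$\sum_{t\le m}J_t\le\frac{u_m(0)}{\gamma\kappa_0H(1,m)}\le\frac{2^{-N}w_n(0)}{\gamma\kappa_0H(1,n+1)}\le2^{-N}n^Cw_n(0),$$

where we used $H(1,n+1)\ge\tau(n+2)$.

For $k\in\mathcal G$ we have $\max_{t\le n}|L_t(k)|=O(\log n)$. Hence the terms $t\le m$ in (6) contribute $o_P(w_n(0))$, both for $k$ and for $0$. Comparing the remaining terms one by one,

$$\Big|\log\frac{\kappa_0w_n(k)}{\kappa_kw_n(0)}\Big|\le\max_{m\le t\le n}|L_n(k)-L_t(k)|+o_P(1).$$

By Condition 2(a) and Kolmogorov's maximal inequality, the maximum tends to zero in probability if we let first $n\to\infty$ and then $\delta\to0$. This proves the first claim. The second follows from part 3 of Lemma 9. $\square$

### A.3 Proof of Proposition 2

Let $\Phi(r,r')$ be the matrix that carries solutions of (2) from time $r$ to time $r'>r$. Iterating the variation of constants formula writes its $(k,j)$ entry as an integral over paths in $\mathcal G$ from $j$ to $k$:

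- a jump from $i$ to $i'$ at time $s$, with $i=i'$ allowed, has weight $a\gamma\kappa_{i'}e^{Q_s(i)-Q_s(i')}\,ds$;
- a stay of length $s$ in $i$ has weight $e^{-(a+d_i/2)s}$.

We call this the *path expansion*. It shows that all entries of $\Phi(r,r')$ are positive.

By Birkhoff [1957], positive matrices do not expand Hilbert's projective metric. Moreover, matrices with entries in a fixed compact subset of $(0,\infty)$ map the nonnegative orthant to a cone of uniformly bounded diameter, and contract distances by a uniform factor less than one. This applies to $\Phi(i,i+1)$ whenever $|Z_r|\le1$ on $[i,i+1]$. By ergodicity, that happens for infinitely many positive and infinitely many negative integers $i$.

Therefore the nested cones $\Phi(s,r)\mathbb R_+^{\mathcal G}$ shrink to a ray as $s\to-\infty$. These rays define a positive solution $y$ with property 1, which we normalise by $y_0(0)=1$. For another positive solution $y'$, the minimum over $k$ of $y'_r(k)/y_r(k)$ is nondecreasing in $r$, and the maximum is nonincreasing. Their ratio tends to one by contraction. This is property 3.

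For property 2, put $v_r(k)=e^{Q_r(k)}y_r(k)$ and $V_r=v_r(\mathcal G)$. Write $dZ_r=-\frac12Z_r\,dr+dW'_r$ with $W'$ a Brownian motion. For $r\ge0$, Itô's formula gives

$$dv_r(k)=v_r(k)\Big[\Big(\frac{\operatorname{tr}A_k-d_k+Z_r^\top(A_k^2-A_k)Z_r}2-a\Big)dr+(A_kZ_r)^\top dW'_r\Big]+a\gamma\kappa_kV_r\,dr.\tag{7}$$

So the drift and the variance rate of $\log V_r$ are bounded by $C(1+|Z_r|^2)$ with deterministic $C$, and $\log(V_1/V_0)$ is integrable. Let $\Lambda$ be its mean. By property 1 and the ergodic theorem, $\log V_i=\Lambda i+o(|i|)$ along the integers.

Since $|Z_r|^2=O(\log|r|)$ as $r\to\pm\infty$, the same holds for $\log y_i(\mathcal G)$. It extends to real $r$ because $e^{Cr}y_r(\mathcal G)$ is nondecreasing for large $C$. Finally, the paths with one jump show that every entry of $\Phi(r-1,r)$ is at least $e^{-o(|r|)}$. Hence $y_r(k)\ge e^{-o(|r|)}y_{r-1}(\mathcal G)$, and property 2 follows. $\square$

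### A.4 Proof of Theorem 3

That $\pi_n(\mathcal B)\to0$ is part 3 of Lemma 9. For the rest, we show that the weights $u_n$ follow the solution $y$.

*Step 1: coupling.* For i.i.d. standardised vectors with finite third moments, the data and $W$ can be constructed on one probability space so that $|S_n-W(n)|=o(n^{1/3})$ almost surely [Einmahl, 1987]. For $k\in\mathcal G$, put $\tilde Q_t(k)=L_t(k)+\frac{d_k}2\log t-c_k$. Then for all small enough $\varepsilon>0$, almost surely,

$$\tilde Q_t(k)=Q_r(k)+O(t^{-\varepsilon})\quad\text{uniformly in }\log(t-1)\le r\le\log(t+1).$$

Both sides are $O(\log\log t)$.

*Step 2: returns from inadequate models.* Since $\rho<1$, continuity allows us to take $\eta>1/2$ in Lemma 9. Decrease $\varepsilon$ until $2\eta(1-\varepsilon)>1$. Let $R_t=h_tu_{t-1}(\mathcal B)/u_{t-1}(0)$, so that $R_t\le C\,\Xi_{t-1}/t$. We have $\sum_tE(t^{\varepsilon-1}\Xi_{t-1})^\eta<\infty$. Hence $\sum_tt^\varepsilon R_t<\infty$ almost surely.

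*Step 3: comparison.* For $k\in\mathcal G$ put $\bar u_t(k)=e^{-\tilde Q_t(k)}u_t(k)$. For $t\geq2$, recursion (4) becomes

$$\bar u_t(k)=\Big(1-\frac1t\Big)^{d_k/2}\Big[(1-h_t)\bar u_{t-1}(k)+\gamma\kappa_ke^{-\tilde Q_{t-1}(k)}\Big(h_t\sum_{j\in\mathcal G}e^{\tilde Q_{t-1}(j)}\bar u_{t-1}(j)+R_t\bar u_{t-1}(0)\Big)\Big].$$

The matrix of this recursion is $I+M_{\log t}/t$, up to entrywise errors of at most $t^{o(1)}(t^{-1-\varepsilon}+R_t)$. The same is true of $\Phi_t=\Phi(\log(t-1),\log t)$. By Lemma 9, the coordinates of $\bar u_{t-1}$ are within a factor $t^{o(1)}$ of each other. So Step 2 gives

$$\bar u_t(k)=(1+\epsilon_t(k))\,(\Phi_t\bar u_{t-1})(k),\qquad\sum_t\max_k|\epsilon_t(k)|<\infty.$$

The $\Phi_t$ are positive. Hence the coordinatewise ratio of $\bar u_t$ to $\Phi(\log t_0,\log t)\bar u_{t_0}$ tends to one as $t_0\to\infty$, uniformly in $t>t_0$. By property 3 of Proposition 2, there is therefore a random $C_*\in(0,\infty)$ such that, almost surely,

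$$u_n(k)=(C_*+o(1))\,e^{Q_{\log n}(k)}y_{\log n}(k)=n^{\Lambda+o(1)}\qquad(k\in\mathcal G).\tag{8}$$

*Step 4: the posterior odds.* By (4), the quantity $D_t=\gamma f_t(k)-(1-\gamma)u_t(k)$ satisfies $D_0=0$ and

$$D_t=e_t(k)\big[D_{t-1}+(1-\gamma)h_tu_{t-1}(k)\big].$$

Also $J_{n+1}=o(u_n(k))$ for $k\in\mathcal G$, by Lemma 9 and Step 2. Hence

$$\gamma w_n(k)=(1+o(1))u_n(k)+(1-\gamma)\sum_{t<n}h_{t+1}u_t(k)\,e^{L_n(k)-L_t(k)}.\tag{9}$$

Substituting (8) and $e^{L_t(k)}=t^{-d_k/2+o(1)}$ gives $w_n(k)=n^{\max\{\Lambda,-d_k/2\}+o(1)}$ for all $k\in\mathcal G$. This proves (3), part 1 and Remark 2.

*Step 5: the limit law.* Let $\Lambda>0$, and define

$$\tilde y_r(k)=y_r(k)+a(1-\gamma)\int_{-\infty}^ry_s(k)\,e^{-d_k(r-s)/2}\,ds.$$

The integral converges by property 2. The same property and (2) show that $\frac d{ds}\log y_s(k)$ is at most $e^{o(s)}$ in absolute value. So by (8),

$$h_{t+1}u_t(k)e^{-L_t(k)}\sim aC_*e^{-c_k}\int_{\log t}^{\log(t+1)}y_s(k)e^{d_ks/2}\,ds.$$

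These terms have a divergent sum, so (9) gives $\gamma w_n(k)\sim C_*e^{Q_r(k)}\tilde y_r(k)$ at $r=\log n$. Let $\Pi_r$ be the probability vector proportional to $e^{Q_r(k)}\tilde y_r(k)$. It does not depend on the normalisation of $y$, so it is a stationary process by property 1. Since $\pi_n-\Pi_{\log n}\to0$ in probability, $\pi_n$ converges in distribution to $\Pi=\Pi_0$.

*Step 6: unbounded support.* Suppose $A_k$ has a positive eigenvalue. Choose $K$ such that the event

$$\mathcal E=\{|Z_0|\le K,\ \ \tilde y_0(0)+y_0(\mathcal G)\le K\tilde y_0(k)\}$$

has positive probability. Given $N$, choose $z$ such that $\frac12x^\top A_kx\ge N$ whenever $|x-z|\le1$.

The matrix $M_r$ is bounded as long as $|Z_r|\le K+|z|+2$. So there is a deterministic $\delta\in(0,1]$ such that $\tilde y_\delta(0)\le\tilde y_0(0)+y_0(\mathcal G)$ whenever $Z$ stays in this ball during $[0,\delta]$. In any case $\tilde y_\delta(k)\ge e^{-a-d_k/2}\tilde y_0(k)$.

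Given any past in $\mathcal E$, there is a positive probability that $Z$ stays in the ball and that $|Z_\delta-z|\le1$. In that case $\Pi_\delta(k)/\Pi_\delta(0)\ge e^{N-a-d_k/2}/K$. As $N$ is arbitrary and $\Pi_\delta$ has the law of $\Pi$, the support is unbounded. The portmanteau theorem now gives $\liminf_nP(\delta_{\rm sw}\ne0)\ge P(\Pi(k)>\Pi(0))>0$. $\square$

## B Proofs for the Switching Exponent

By Proposition 2, $\Lambda$ is the almost sure limit of $r^{-1}\log\Phi_{00}(0,r)$, where $\Phi_{00}$ denotes the $(0,0)$ entry.

### B.1 Proof of Proposition 4

By the path expansion, $\Phi_{00}(0,r)$ is a positive mixture of exponentials of linear functions of $\sigma^2$. So its logarithm is convex in $\sigma^2$, and so is $\Lambda$.

At $\sigma^2=1$, (7) shows that $e^{a(1-\gamma\kappa(\mathcal G))r}V_r$ is a nonnegative local martingale, so it converges. At $\sigma^2=0$ it is nonincreasing. In both cases $\Lambda\le-a(1-\gamma\kappa(\mathcal G))<0$. The lower bound on $\Lambda$ follows from $M_r(0,0)=-a(1-\gamma\kappa_0)$.

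It remains to show that $\Lambda\to\infty$ as $\sigma^2\to\infty$. We have $\Phi_{00}(0,n)\ge\prod_{i<n}\Phi_{00}(i,i+1)$, so $\Lambda\ge E\log\Phi_{00}(0,1)$ by the ergodic theorem. Fix $k\ne0$, and keep only the path without jumps and the paths $0\to k\to0$. This gives

$$\Lambda\ge-a+E\log\Big(1+a^2\gamma^2\kappa_0\kappa_ke^{-d_k/2}\iint_{0<s<s'<1}e^{Q_{s'}(k)-Q_s(k)}\,ds\,ds'\Big).$$

Almost surely $Q_{s'}(k)>Q_s(k)$ on a set of positive measure. So the double integral tends to infinity with $\sigma^2$, and Fatou's lemma applies. Convexity now yields a unique sign change, at some $\sigma_c^2>1$. $\square$

### B.2 Proof of Theorem 5

*Step 1: the log odds.* Let $Y_r=\log(v_r(1)/v_r(0))+\frac12\log(\kappa_0/\kappa_1)$. By (7),

$$d\log v_r(0)=\big(\nu e^{Y_r}-a(1-\gamma\kappa_0)\big)dr,\qquad dY_r=(b_r-2\nu\sinh Y_r)\,dr+(AZ_r)^\top dW'_r,$$

where $b_r=\frac12(\operatorname{tr}A-Z_r^\top AZ_r-d)+a\gamma(\kappa_1-\kappa_0)$. The variance rate of $Y$ is $\chi_r=|AZ_r|^2$.

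*Step 2: a test function.* For parameters $\beta,x\in(0,1)$, let $g(z)=\exp(-\beta z-x\cosh z)$ and

$$m=\frac{\int e^zg(z)\,dz}{\int g(z)\,dz}=\frac{K_{1-\beta}(x)}{K_\beta(x)},\qquad\varphi(z)=\frac x{2g(z)}\int_{-\infty}^z(m-e^s)g(s)\,ds,$$

where $K_\beta$ is the modified Bessel function of the second kind. Put $\psi(z)=e^z(1-\varphi(z))+e^{-z}\varphi(z)$. Differentiating $\varphi$ gives

$$\tfrac12\varphi'=\tfrac14xm+\tfrac12\beta\varphi-\tfrac14x\psi.\tag{10}$$

Since $g(z)=\int_z^\infty(\beta+x\sinh s)g(s)\,ds$, we also have

$$1-\varphi(z)=\frac x{2g(z)}\int_z^\infty(m'-e^{-s})g(s)\,ds,\qquad m'=m+\frac{2\beta}x.$$

The integrands in the formulas for $\varphi$ and $1-\varphi$ each change sign once and have integral zero over $\mathbb R$. It follows that $0<\varphi<1$, and so $\psi>0$.

To bound $\psi$, note that $(\log g)'(s)\ge\frac x4e^{-z}$ for $s\le z\le-\log(8/x)$. For such $z$ this gives $\int_{-\infty}^zg\le4e^zg(z)/x$, and hence $e^{-z}\varphi(z)\le2m$. For larger $z$, $e^{-z}\varphi(z)\le8/x$. The same argument at $+\infty$ gives $e^z(1-\varphi(z))\le\max\{2m',8/x\}$. Thus

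$$0<\psi\le4m+20/x.\tag{11}$$

*Step 3: an identity for $\Lambda$.* Apply Itô's formula to $\log v_r(0)+a(1-\gamma\kappa_0)r+\int_0^{Y_r}\varphi(z)\,dz$. Its drift is $\nu\psi(Y_r)+b_r\varphi(Y_r)+\frac12\chi_r\varphi'(Y_r)$. Its martingale part has quadratic variation $O(r)$, and so is $o(r)$. By Proposition 2, $Y_r=o(r)$, and $(Y_r,Z_r)$ is stationary and ergodic. We substitute (10), divide by $r$ and let $r\to\infty$. This gives, for all $\beta$ and $x$,

$$\Lambda+a(1-\gamma\kappa_0)=\frac{xm}4\operatorname{tr}A^2+E\Big[\Big(\nu-\frac{x\chi_0}4\Big)\psi(Y_0)\Big]+E\Big[\Big(b_0+\frac{\beta\chi_0}2\Big)\varphi(Y_0)\Big].\tag{12}$$

*Step 4: choice of parameters.* Take

$$\beta=\alpha\mp d^{-1/3},\qquad x=\frac{4\nu}{\operatorname{tr}A^2}\,(1\pm d^{-1/3}).$$

As $x\to0$, $K_\beta(x)\sim\frac12\Gamma(\beta)(2/x)^\beta$, uniformly for $\beta$ in compact subsets of $(0,1)$. Since $\operatorname{tr}A^2\asymp d$, for either choice of signs the first term on the right of (12) equals

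$$(1+o(1))\,\nu\,\frac{\Gamma(1-\alpha)}{\Gamma(\alpha)}\Big(\frac{\operatorname{tr}A^2}{2\nu}\Big)^{1-2\alpha}.$$

This is at least $1/d$ for large $d$, and (11) gives $\psi=O(d)$.

The matrices $A$ and $A^2$ have bounded operator norm and squared Frobenius norm $O(d)$. So by the Chernoff bound for Gaussian quadratic forms, outside an event of probability at most $4\exp(-d^{1/5}/C)$,

$$|Z_0^\top AZ_0-\operatorname{tr}A|\le d^{3/5}\qquad\text{and}\qquad|\chi_0-\operatorname{tr}A^2|\le d^{3/5}.$$

By the Cauchy-Schwarz inequality, the exceptional event contributes $o(1/d)$ to both expectations in (12). Outside it,

$$\nu-\frac{x\chi_0}4=\mp\nu d^{-1/3}+O(d^{-2/5}),\qquad b_0+\frac{\beta\chi_0}2=\mp\frac12d^{-1/3}\operatorname{tr}A^2+O(d^{3/5}).$$

For large $d$, both quantities are negative with the upper signs and positive with the lower signs. Since $\varphi$ and $\psi$ are positive, the two choices give matching upper and lower bounds in (12). $\square$

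### B.3 Proof of Proposition 7

Fix $0<\delta<T$, and let $I_i=[iT,iT+\delta]$. Let $D_i(k)$ be the average of $\frac12Z_r(k)^2$ over $I_{i+1}$, minus its average over $I_i$. Let $k_i$ maximise $D_i(k)$ over $1\le k\le N$.

In the path expansion of $\Phi_{00}(0,nT+\delta)$, keep only the paths that jump exactly once in each of $I_0,\ldots,I_n$ and nowhere else, successively to $k_0,\ldots,k_{n-1}$ and $0$. Apply Jensen's inequality to the integral over the jump times, and then the ergodic theorem. This gives

$$\Lambda\ge\frac1T\Big(\sigma^2E\max_{1\le k\le N}D_0(k)+\log\frac{a\gamma\delta}{N+1}\Big)-a-\frac12.\tag{13}$$

Given the past up to time $\delta$, the average of $Z_r(k)$ over $I_1$ is normal with a deterministic variance $s^2$. This variance tends to one as $\delta\to0$ and $T\to\infty$, so we can fix $\delta$ and $T$ with $\sigma^2s^2>1$.

With probability at least $1/2$, the average of $Z_r(k)^2$ over $I_0$ is at most $2$. Also, the average of a square is at least the square of the average. Therefore

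$$P(D_0(k)\ge x)\ge\tfrac12P\big(\mathcal N(0,s^2)\ge\sqrt{2x+2}\big)=e^{-x/s^2-o(x)}.$$

The $D_0(k)$ are i.i.d. and integrable, so $E\max_kD_0(k)\ge(s^2-o(1))\log N$. Hence the right-hand side of (13) tends to infinity. $\square$

## C Proof of Theorem 8

Formulas (4)–(6) hold with $\gamma_t$ in place of $\gamma$. We first show that, almost surely,

$$\sup_{n\ge t}\big(L_n(k)-L_{t-1}(k)\big)\le C+C\log t\qquad\text{for all }k\in\mathcal A\text{ and }t\ge1.\tag{14}$$

For $k\in\mathcal G$ this holds because $L_n(k)$ is bounded above and $|L_t(k)|=O(\log t)$. For $k\in\mathcal B$, take $\eta$, $\varepsilon'$ and $\rho_1$ as in the proof of Lemma 9. Then $\exp\big(\eta\sum_{i=t}^n(\ell_k(X_i)+\varepsilon')\big)$ is a supermartingale in $n$, so the probability that it ever exceeds $t^2$ is at most $t^{-2}$. The Borel-Cantelli lemma gives (14).

Put $U_n=u_n(\mathcal A)/H(1,n)$. For $t\ge2$ we have $J_t=h_tH(1,t-1)U_{t-1}=\tau(t)U_{t-1}$. By (5) and (14),

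$$\gamma_1\kappa_0\le U_n\le C+C\sum_{t=2}^n\gamma_t\,t^C\,U_{t-1}.$$

Since $\sum_t\gamma_tt^C<\infty$ for every $C$, the discrete Gronwall inequality shows that $U_n$ is bounded. Hence $J_t\asymp t^{-1-a}$, and (6) gives, almost surely,

$$w_n(k)\asymp\sum_{t\le n+1}t^{-1-a}\,e^{L_n(k)-L_{t-1}(k)}.$$

For $k=0$ this is bounded away from zero and infinity. For $k\in\mathcal G$ it equals $n^{-\min\{a,d_k/2\}+o(1)}$. For $k\in\mathcal B$ it is at most $C$ times

$$\sum_{t\le n+1}t^{-1-a}\exp\sum_{i=t}^n\big(\ell_k(X_i)+\varepsilon'\big).$$

The $\eta$-th moment of this sum is at most $\sum_{t\le n+1}t^{-\eta(1+a)}\rho_1^{\,n-t+1}$, which tends to zero. This proves part 1.

For part 2, the settling prior replaces the factor $(1-\gamma)\gamma^{m-1}\le1$ in the probability of the sequence by a factor of at least $\frac12\gamma_n^{m-1}$. This gives the stated bound.

Van Erven et al. use the prior in their risk proofs only through their Oracle Approximation Lemma. That lemma bounds the cost of imitating an oracle with $m(n)$ segments by $O(m(n)\log n)$, using sequences whose final switch is at time $n+1$. With the settling prior the bound becomes $O(m(n)\log n\log\log n)$.

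Their theorem for the slow switch distribution assumes that the cumulative risk of the oracle dominates $(\log n)^{2+\alpha}$ for some $\alpha>0$. Their construction with $\alpha/2$ in place of $\alpha$ has $m(n)=O((\log n)^{1+\alpha/2})$, so the new cost is $o((\log n)^{2+\alpha})$. In their theorem for the fast switch distribution, $m(n)=O(\log n)$, while the minimax cumulative risk grows at least polynomially. In both cases the cost remains negligible, and the rest of their argument is unchanged. $\square$
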